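# AGGREGATION FOR GAUSSIAN REGRESSION OVER ARBITRARY SETS OF WEIGHTS

Claude

*Autonomous unpublished manuscript*

Optimal rates of aggregation are known for a short list of sets of weights. We determine them for all sets, in fixed design regression with Gaussian errors of known variance $\sigma^2$. As usual, the rates refer to the least favorable dictionary of $M$ functions, here bounded in empirical norm. For every $H\subset\mathbb R^M$ the optimal rate equals a localized Gaussian width, up to absolute constants and an additive term $\sigma^2(\log M)/n$. To the same accuracy, it equals the minimax rate of the well-specified model, and least squares attains it whenever $H$ is convex. Again to this accuracy, we describe all remainder terms for which an oracle inequality holds, and all families of aggregation problems that a single procedure can solve. For permutation invariant sets, convex or not, the rate has a closed form, and one penalized least squares aggregate attains all these rates with leading constant one. If $M\le n$, the additive term in this last result is only $\sigma^2/n$, and it is unavoidable.

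*Key words and phrases.* Aggregation, Gaussian width, minimax regret, oracle inequalities, penalized least squares.

## 1. Introduction

We observe

$$Y_i=f(X_i)+W_i,\qquad i=1,\dots,n,\tag{1.1}$$

at fixed points $X_i$, with independent $N(0,\sigma^2)$ errors. A dictionary $f_1,\dots,f_M$ is given. Write $\mathsf f_\lambda=\sum_j\lambda_jf_j$ and $\|g\|_n^2=n^{-1}\sum_ig^2(X_i)$. Aggregation over a set of weights $H\subset\mathbb R^M$ asks for an estimator $\widetilde f$ such that

$$\mathbb E_f\|\widetilde f-f\|_n^2\le\inf_{\lambda\in H}\|\mathsf f_\lambda-f\|_n^2+\Delta\qquad\text{for all }f.\tag{1.2}$$

The smallest $\Delta$ that can be guaranteed for every bounded dictionary is the *optimal rate of aggregation* $\psi(H)$.

The problem goes back to Nemirovski [15]. Tsybakov [22] found the rates for the vertices of the simplex (MS), the simplex (C) and the whole space (L). Bunea, Tsybakov and Wegkamp [4] added the $D$-sparse vectors (S). They also showed that one BIC-type aggregate attains all four rates, with a factor $1+\varepsilon$ before the infimum. Rigollet and Tsybakov [20] obtained such a universal aggregate with leading constant one, and [6] obtained one with deviation bounds. The list of sets has grown to include sparse convex combinations [12] and $\ell_q$-balls with $q\le1$ [24, 6]. See [18] for dictionaries of affine estimators, and [17] for estimation over a given symmetric norm ball.

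To our knowledge, each of these aggregation rates has needed its own lower bound, because the general tools do not match. Upper bounds come from localized Gaussian or Rademacher widths [5, 11], while lower bounds come from local entropy [16]. For a fixed class of functions the gap is real. Least squares over a convex set can be far from minimax [5], and in random design the best remainder in (1.2) can be much larger than the minimax risk [19].

We answer two questions that arise from [4]: what is $\psi(H)$ for a general $H$, and how universal can one aggregate be? The following statements hold up to absolute constants and an additive term $\sigma^2(\log M)/n$, which is the (MS) rate.

1. For **every** $H$, the rate $\psi(H)$ is the largest localized Gaussian width of $H$ over dictionaries. Misspecification costs nothing, and least squares is optimal for every convex $H$ (Theorem 3.1). For the simplex, in random design, this optimality is Lecué's theorem [10].
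2. An oracle inequality with remainder $\Delta(\lambda)$ is attainable for all dictionaries if and only if the sublevel sets of $\Delta$ satisfy a width condition (Theorem 3.2). This gives a criterion for universal aggregation over any family of sets (Corollary 3.3).
3. Among permutation invariant remainders there is a smallest one, and it is explicit. Used as a penalty, it yields one aggregate that is optimal for **all** permutation invariant sets (Theorem 4.1 and Corollary 4.2).

The main step is the lower bound. Suppose that some dictionary gives $H$ a localized width of order $k$. The width may be spread over many fine scales, and then it says little about the difficulty of estimation. We replace the dictionary by a random projection of rank at most $k$. This preserves the width and the norms of the functions up to constants. In dimension $k$, however, a width of order $k$ forces an entropy of order $k$ at the noise level. The geometric idea is that of Milman's proof of Dvoretzky's theorem [14].

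Our optimality statements concern the least favorable dictionary, as in [15, 22, 4]. Remark 5 shows that the third statement fails if optimality is required for each dictionary separately. We make no claim of computational efficiency and do not optimize constants.

Section 2 fixes the setting. Arbitrary sets are treated in Section 3, and symmetric sets in Section 4. Section 5 states the lower bounds. The proofs are in the two appendices.

## 2. Notation and assumptions

ASSUMPTION (A1). The errors are independent $N(0,\sigma^2)$ with $\sigma>0$ known, and the $X_i$ are distinct.

ASSUMPTION (A2). We have $M\ge2$, $\max_j\|f_j\|_n\le L$, and the matrix $(f_j(X_i))$ has rank at most $R$.

Here $L>0$ and the integer $1\le R\le n$ are given. The choice $R=n$ imposes no restriction. This normalization follows [20] and is weaker than the uniform bound used in [4]. Nothing is assumed about $f$. For nonempty $H$, let

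$$\psi(H)=\sup_{f_1,\dots,f_M}\ \inf_{T}\ \sup_f\Big\{\mathbb E_f\|T-f\|_n^2-\inf_{\lambda\in H}\|\mathsf f_\lambda-f\|_n^2\Big\}.$$

The first supremum is over dictionaries satisfying (A2), and the infimum is over all estimators. Define $\psi^\circ(H)\le\psi(H)$ in the same way with $f$ restricted to $\{\mathsf f_\lambda:\lambda\in H\}$. This is the minimax risk of the well-specified model.

We write $|\cdot|$ for the Euclidean norm, $\xi$ for a standard Gaussian vector, and $c,C$ for positive absolute constants. The sign $\asymp$ means equality up to such constants. After division by $\sigma$, the model becomes $y=\theta+\xi$ in $\mathbb R^n$. The dictionary becomes a matrix $F=(f_j(X_i)/\sigma)$ whose columns have norm at most

$$r=L\sqrt n/\sigma.$$

Squared Euclidean distances convert to squared empirical distances through the factor $\sigma^2/n$.

Define

$$\Gamma(H)=\sup_F\ \sup_{\lambda\in H}\ \mathbb E\sup_{\mu\in H}\big\{2\langle\xi,F(\mu-\lambda)\rangle-|F(\mu-\lambda)|^2\big\},\qquad\Gamma_R(H)=\Gamma(H)\wedge R,$$

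with $\Gamma(\emptyset)=0$. Here $F$ ranges over matrices with any number of rows and $M$ columns of norm at most $r$. The expectation is a Gaussian version of the offset complexity of [11], and it never exceeds the rank of $F$. Replacing $F$ by $aF$ shows that, under (A2), for $\lambda\in H$ and $0<a\le1$,

$$\mathbb E\sup_{u\in F(H-\lambda)}\{2\langle\xi,u\rangle-a|u|^2\}\le\Gamma_R(H)/a.\tag{2.1}$$

## 3. Optimal aggregation over an arbitrary set

THEOREM 3.1. *Assume (A1). For every nonempty $H\subset\mathbb R^M$,*

$$\frac{\sigma^2}n\{c\,\Gamma_R(H)-\log M\}\le\psi^\circ(H)\le\psi(H)\le\frac{2\sigma^2}n\,\Gamma_R(H).\tag{3.1}$$

*If $H$ is convex and (A2) holds, least squares over the closure of $\{\mathsf f_\lambda:\lambda\in H\}$ satisfies (1.2) with $\Delta=\sigma^2\Gamma_R(H)/n$.*

An inequality with a leading constant larger than one still bounds $\psi^\circ(H)$. So, to the accuracy of (3.1), enlarging the leading constant never improves the rate.

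The upper bound is attained by the following estimator. For $q:\mathbb R^M\to[0,\infty]$, finite somewhere, let $Q$ be the closed convex envelope of

$$g\mapsto|g|^2+2\inf\{q(\lambda):F\lambda=g\},\qquad g\in\mathbb R^n.$$

The fitted vector is

$$\widehat g=\arg\min_g\Big\{|y-g|^2+\tfrac12\big(Q(g)-|g|^2\big)\Big\}.\tag{3.2}$$

The criterion is closed and strongly convex, so $\widehat g$ exists and is unique. With finitely many candidates this is the $Q$-aggregate studied in [7]. For Theorem 3.1 we take $q=0$ on $H$ and $q=\infty$ elsewhere.

We now let the remainder depend on $\lambda$.

THEOREM 3.2. *Assume (A1), and let $p:\mathbb R^M\to[1,\infty]$ be finite somewhere.*

*(a) Suppose that*

$$\Gamma_R(\{\lambda:p(\lambda)\le t\})\le t\qquad\text{for all }t\ge1.\tag{3.3}$$

*Under (A2), the aggregate (3.2) with $q=48p$ satisfies, for all $f$,*

$$\mathbb E_f\|\widetilde f-f\|_n^2\le\inf_\lambda\Big\{\|\mathsf f_\lambda-f\|_n^2+\frac{72\sigma^2}n\,p(\lambda)\Big\}.$$

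*For $x>0$, its loss exceeds the right-hand side by more than $16\sigma^2x/n$ with probability at most $e^{-x}$.*

*(b) Conversely, suppose that for every dictionary satisfying (A2), some estimator has risk at most $\sigma^2p(\lambda)/n$ at $f=\mathsf f_\lambda$, for all $\lambda$. Then $C(p+\log M)$ satisfies (3.3).*

Together, the two parts upgrade any well-specified risk bound that holds for all dictionaries. It becomes an oracle inequality with leading constant one and exponential deviations, with $p$ replaced by $C(p+\log M)$.

Let $\mathcal H$ be any family of sets of weights. Define its *price of universality* $K(\mathcal H)$ as the infimum of all $K$ with the following property. For each dictionary satisfying (A2), one estimator satisfies (1.2) for all $H\in\mathcal H$, with

$$\Delta=K\{\psi(H)+\sigma^2\log(eM)/n\}.$$

COROLLARY 3.3. *Assume (A1). Let $U_t$ be the union of the sets $H\in\mathcal H$ with $\Gamma_R(H)\le t$. Then*

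$$1+K(\mathcal H)\asymp1+\sup_{t\ge\log(eM)}\Gamma_R(U_t)/t.$$

These three results are proved in Appendices A.1–A.3.

REMARK 1. Symmetry under a small group does not give universality. Let $\mathcal H$ consist of all sets invariant under a permutation group $\mathcal G$. The exponential moment bound for a finite maximum shows that each orbit has $\Gamma\le2\log|\mathcal G|$. The orbits cover $\mathbb R^M$, and $\Gamma(\mathbb R^M)=M$. Hence $1+K(\mathcal H)\ge c(M\wedge R)/\log(eM|\mathcal G|)$, which is large for cyclic shifts, for example.

## 4. Universal aggregation with a capped sorted $\ell_1$ penalty

Fix a partition of $\{1,\dots,M\}$ into $B$ blocks. Call $H$ *symmetric* if it is invariant under permutations within each block. The main case is $B=1$. Several blocks can represent, for instance, the levels of a wavelet basis. We require neither convex sets nor invariance under sign changes.

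For $v\in\mathbb R^m$, let $v_1^*\ge\dots\ge v_m^*$ be its ordered absolute values, and set

$$\varphi(v)=\sum_{j=1}^m\min\{\ell_j,\ v_j^*\sqrt{\ell_j}\},\qquad\ell_j=\log(em/j).$$

With $\lambda^{(b)}$ the restriction of $\lambda$ to block $b$, define

$$\Phi(\lambda)=\sum_{b=1}^B\min_{a\in\mathbb R}\varphi\big(r(\lambda^{(b)}-a\mathbf 1)\big),\qquad\Phi(H)=\sup_{\lambda\in H}\Phi(\lambda).\tag{4.1}$$

Our aggregate is $\widetilde f=\mathsf f_{\widehat\lambda}$, where $\widehat\lambda$ is any minimizer of

$$\frac1n\sum_{i=1}^n\{Y_i-\mathsf f_\lambda(X_i)\}^2+\operatorname{pen}(\lambda),\qquad\operatorname{pen}(\lambda)=\frac{A\sigma^2}n\{\Phi(\lambda)\wedge\operatorname{rank}F\}.\tag{4.2}$$

A minimizer exists, since the problem splits into finitely many convex quadratic programs that are bounded below.

Each centered coordinate pays the smaller of a BIC-type charge and an $\ell_1$-type charge, the two kinds of penalty considered in [4]. The weights $\sqrt{\ell_j}$ are those of Slope [3, 2], and concave sorted penalties were studied in [8]. The next theorem needs no eigenvalue condition on the dictionary.

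THEOREM 4.1. *Assume (A1) and (A2), and let $A\ge960$. For all $f$ and $x>0$, with probability at least $1-e^{-x}$,*

$$\|\widetilde f-f\|_n^2\le\inf_\lambda\{\|\mathsf f_\lambda-f\|_n^2+2\operatorname{pen}(\lambda)\}+\frac{\sigma^2}n(96B+48x).$$

*The same bound with $x=0$ holds for $\mathbb E_f\|\widetilde f-f\|_n^2$.*

Appendix A.4 contains the proof. One may always take $L=\max_j\|f_j\|_n$ in the penalty.

COROLLARY 4.2. *Assume (A1). Put $\varepsilon=B$ if $R\ge M$, and $\varepsilon=B+\log M$ otherwise. For every nonempty symmetric $H$,*

$$\psi(H)+\frac{\sigma^2\varepsilon}n\asymp\frac{\sigma^2}n\{(\Phi(H)\wedge R)+\varepsilon\}.\tag{4.3}$$

*Under (A2), the aggregate (4.2) with $A=960$ satisfies (1.2) with $\Delta=C\{\psi(H)+\sigma^2\varepsilon/n\}$, simultaneously for all such $H$.*

PROOF. Theorem 4.1 gives the upper bounds. The lower bound follows from Theorem 3.1 and Theorem 5.2(a) below, or from Theorem 5.2(b) when $R\ge M$. □

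The remainder in Theorem 4.1 is also optimal at each point. Let $p$ be invariant under the block permutations and satisfy the hypothesis of Theorem 3.2(b). Theorems 3.1 and 5.2(a), applied to a single orbit, give

$$p(\lambda)\ge c\{\Phi(\lambda)\wedge R\}-\log M\qquad\text{for every }\lambda.$$

To evaluate $\Phi$, one may take $a$ in (4.1) to be a median, at the cost of a factor at most 6 (Appendix A.4). For $B=1$ and $r\ge1$, summation gives the following orders.

| Set $H$ | Order of $\Phi(H)$ |
|---|---|
| At most $D$ nonzero weights | $D\log(eM/D)$ |
| Simplex | $M\wedge r\sqrt{\log(e+M/r)}$ |
| Weights $1/D$ on exactly $D\le M/2$ functions | $D\log(eM/D)\wedge r\sqrt{\log(eM/D)}$ |
| $\max_j\lvert\lambda_j-1/M\rvert\le s/M$ | $M\wedge sr$ |
| $\lambda_j^*\le1/j$ for all $j$, when $r\le\sqrt M$ | $r(\log M)^{3/2}$ |

The first three rows contain the (S), (L), (C) and (MS) rates. In the fourth row, an orthogonal dictionary has well-specified minimax risk at most $s^2r^2/M$, in units of $\sigma^2/n$. This can be far below $sr$, so orthogonal dictionaries need not be least favorable for $\psi^\circ$.

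REMARK 2. If $B\le R$, no universal aggregate can avoid the term $\sigma^2B/n$. A vector that is constant on blocks forms a symmetric singleton, whose optimal rate is zero. For a suitable dictionary, these vectors together form a $B$-dimensional linear model, whose minimax risk is $\sigma^2B/n$.

REMARK 3. Each of our upper bounds in expectation controls a convex function of the noise. Van Handel [23] shows that a centered vector with $\mathbb P(|\langle W,u\rangle|>\sigma t)\le2e^{-t^2/2}$ for all unit $u$ and $t\ge0$ is dominated in convex order by $C\sigma\xi$. These bounds therefore extend to such noise, possibly dependent, with $C\sigma$ in place of $\sigma$ throughout.

## 5. Lower bounds

THEOREM 5.1. *Assume (A1). Let $H\subset\mathbb R^M$ satisfy $\Gamma_R(H)\ge101\log M$. Then there is a dictionary satisfying (A2) for which*

$$\inf_T\sup_{\lambda\in H}\mathbb P_{\mathsf f_\lambda}\Big\{\|T-\mathsf f_\lambda\|_n^2\ge\frac{c\sigma^2}n\Gamma_R(H)\Big\}\ge c.$$

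THEOREM 5.2. *Assume (A1), and let $H$ be nonempty and symmetric.*

*(a) We have $\Gamma(H)\ge c\,\Phi(H)$.*

*(b) If $R\ge M$, then $\psi(H)\ge(\sigma^2/n)\{c\,\Phi(H)-1\}$. This remains true if only dictionaries with $|f_j|\le L$ everywhere are allowed.*

The proofs occupy Appendices A.5 and A.6.

REMARK 4. The comparison of $\psi$ with $\psi^\circ$ needs the term $\log M$. Take $B=1$ and $R\ge M$. Let $H$ consist of the coordinate vectors multiplied by $s\sqrt{\log M}/r$, with $0<s\le1$. In units of $\sigma^2/n$, the zero estimator gives $\psi^\circ(H)\le s^2\log M$, whereas Theorem 5.2(b) gives $\psi(H)\ge cs\log M-1$.

REMARK 5. Corollary 4.2 would be false with dictionary-specific rates. Take $n=M$, $B=1$, $F=rI$, and $\lambda$ in the cube $\prod_j[2jt,(2j+1)t]$. The fitted vectors in the orbit of $\lambda$ are at least $rt$ apart. By (A.1) below, the optimal remainder for this orbit and this dictionary tends to zero as $t\to\infty$, uniformly over the cube. Yet the minimax risk over the cube tends to $\sigma^2M/n$.

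## APPENDIX A: PROOFS

We work in the normalized model $y=\theta+\xi$ and use the identity

$$|h-\theta|^2-|g-\theta|^2=|y-h|^2-|y-g|^2+2\langle\xi,h-g\rangle.$$

For a bounded set $T$, write $w(T)=\mathbb E\sup_{u\in T}\langle\xi,u\rangle$.

### A.1. Proof of Theorem 3.1

Let $g=F\lambda$, so that $Q(g)\le|g|^2+2q(\lambda)$. The criterion (3.2) is $|\cdot|^2/2$ plus a convex function. Its value at $g$ therefore exceeds its minimum by at least $|g-\widehat g|^2/2$. Hence

$$|\widehat g-\theta|^2-|g-\theta|^2\le q(\lambda)+2\langle\xi,\widehat g-g\rangle-\tfrac12\{Q(\widehat g)-2\langle\widehat g,g\rangle+|g|^2\}.$$

The right-hand side is an affine function of $\widehat g$ minus $Q(\widehat g)/2$. A function and its closed convex envelope have the same conjugate. Taking the supremum over $\widehat g$ thus gives

$$|\widehat g-\theta|^2-|F\lambda-\theta|^2\le q(\lambda)+\sup_\mu\Big\{2\langle\xi,F(\mu-\lambda)\rangle-\tfrac12|F(\mu-\lambda)|^2-q(\mu)\Big\}.\tag{A.1}$$

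With $q=0$ on $H$ and $q=\infty$ elsewhere, (2.1) yields the upper bound in (3.1).

If $H$ is convex and $\widehat g$ is the projection of $y$ onto the closure of $FH$, then $|y-g|^2\ge|y-\widehat g|^2+|\widehat g-g|^2$ for $g\in FH$. The excess loss is at most $2\langle\xi,\widehat g-g\rangle-|\widehat g-g|^2$, and (2.1) applies with $a=1$.

The lower bound follows from Theorem 5.1 when $\Gamma_R(H)\ge101\log M$. Otherwise it is trivial for $c\le1/101$. □

### A.2. Proof of Theorem 3.2

(a) Fix $\lambda$ with $p(\lambda)<\infty$. For $i\ge0$, let $t_i=2^ip(\lambda)$, $H_i=\{p\le t_i\}$ and

$$E_i=\Big\{z:\sup_{u\in F(H_i-\lambda)}\big(2\langle z,u\rangle-\tfrac14|u|^2\big)\le8t_i\Big\}.$$

The supremum is nonnegative. By (2.1), (3.3) and Markov's inequality, $\mathbb P(\xi\in E_i)\ge1/2$. Let $d_i$ be the distance from $\xi$ to $E_i$. Since $2\langle\xi-z,u\rangle-|u|^2/4\le4|\xi-z|^2$,

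$$2\langle\xi,u\rangle-\tfrac12|u|^2\le8t_i+4d_i^2,\qquad u\in F(H_i-\lambda).$$

For $i\ge1$ we have $q>24t_i$ on $H_i\setminus H_{i-1}$. The right-hand side of (A.1) is therefore at most $56p(\lambda)+U$, where

$$U=\max\Big\{4d_0^2,\ \sup_{i\ge1}(4d_i^2-16\cdot2^i)\Big\}.$$

Lemma B.1(i) gives $\mathbb Ee^{U/16}\le2(1+\sum_{i\ge1}e^{-2^i})<e$. Thus $\mathbb EU\le16$ and $\mathbb P(U>16+16x)\le e^{-x}$. Use $p\ge1$, and let $\lambda$ run through a minimizing sequence for the deterministic infimum in the theorem.

(b) If $H=\{C(p+\log M)\le t\}$ is nonempty, the hypothesis gives $n\psi^\circ(H)/\sigma^2+\log M\le t/C$. Take $C=1/c$, with $c$ from (3.1). Then $\Gamma_R(H)\le t$. □

### A.3. Proof of Corollary 3.3

Let $\kappa$ be the supremum in the statement. If $K$ is attainable and $t\ge\log(eM)$, then (3.1) gives $\psi^\circ(U_t)\le3Kt\sigma^2/n$ whenever $U_t$ is nonempty. Applying (3.1) again yields $\kappa\le C(1+K)$.

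Conversely, suppose that $\kappa<\infty$, and set

$$p(\lambda)=2(1+\kappa)\inf\{t\ge\log(eM):\lambda\in U_t\}.$$

If $\{p\le t\}$ is nonempty, then $t/(1+\kappa)\ge\log(eM)$ and this set lies in $U_{t/(1+\kappa)}$. So (3.3) holds. For $\lambda\in H\in\mathcal H$, we have $p(\lambda)\le2(1+\kappa)\{\Gamma_R(H)+\log(eM)\}$. Theorem 3.2(a) and (3.1) now give $K(\mathcal H)\le C(1+\kappa)$. □

### A.4. Proof of Theorem 4.1

For $j\in\{2i-1,2i\}$ we have $(u+v)_j^*\le u_i^*+v_i^*$ and $\ell_j\le\ell_i$. Consequently,

$$\varphi(u+v)\le2\varphi(u)+2\varphi(v),\qquad\varphi(tv)\le\varphi(v)\quad\text{for }|t|\le1.\tag{A.2}$$

The same inequalities hold for $\Phi$ and for $\bar\Phi=\Phi\wedge\operatorname{rank}F$.

They also justify the use of medians in Section 4. If $a_0$ is a median of $v$, at least half of its coordinates are at distance at least $|a-a_0|$ from $a$. Hence $\varphi((a-a_0)\mathbf 1)\le2\varphi(v-a\mathbf 1)$, and $\varphi(v-a_0\mathbf 1)\le6\varphi(v-a\mathbf 1)$.

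Fix $\lambda$ and put

$$p=\bar\Phi(\lambda),\quad\widehat p=\bar\Phi(\widehat\lambda),\quad u=F(\widehat\lambda-\lambda),\quad S=|y-F\widehat\lambda|^2-|y-F\lambda|^2.$$

Compare the criterion at $\widehat\lambda$ with its values at $\lambda$ and at $(\lambda+\widehat\lambda)/2$. The second comparison borrows the idea of Audibert's star algorithm [1]. By the parallelogram law and (A.2),

$$S\le A(p-\widehat p),\qquad S\le-\tfrac12|u|^2+A(4p+2\widehat p).$$

Averaging with weights $5/6$ and $1/6$ gives

$$|F\widehat\lambda-\theta|^2-|F\lambda-\theta|^2\le2\langle\xi,u\rangle-\tfrac1{12}|u|^2+\tfrac A2(3p-\widehat p).$$

Let $Z$ be the variable of Lemma B.2 for the matrix $F/12$. Then

$$2\langle\xi,u\rangle-\tfrac1{12}|u|^2\le12Z+240\bar\Phi(\widehat\lambda-\lambda)\le12Z+480(p+\widehat p).$$

Since $A\ge960$, the excess loss is at most $2Ap+12Z$, for all $\lambda$ at once. The lemma gives $\mathbb EZ\le8B$ and $\mathbb P(Z>8B+4x)\le e^{-x}$. □

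### A.5. Proof of Theorem 5.1

Let $k=\lfloor\Gamma_R(H)/41\rfloor$. Then $\log M\le k\le R$, $k\ge\Gamma_R(H)/82$ and $40k<\Gamma(H)$. Choose a matrix $F$, with columns $x_j$ of norm at most $r$, and $\lambda\in H$, such that $T=F(H-\lambda)$ satisfies

$$\mathbb E\sup_{u\in T}\{2\langle\xi,u\rangle-|u|^2\}>40k.\tag{A.3}$$

*Step 1: localization.* For $i\ge0$, put $\rho_i=2^i\sqrt k$ and $T_i=\{u\in T:|u|\le\rho_i\}$. We claim that $w(T_i)\ge\rho_i\sqrt k$ for some $i$.

Suppose not, and let $Z_i=\sup_{u\in T_i}\langle\xi,u\rangle\ge0$. The supremum in (A.3) is at most

$$2Z_3+\sum_{i\ge4}(2Z_i-\rho_i^2/4)_+.$$

We have $\mathbb EZ_3\le8k$, and $\mathbb EZ_i\le\rho_i^2/16$ for $i\ge4$. Since $Z_i$ is $\rho_i$-Lipschitz in $\xi$, Gaussian concentration gives

$$\mathbb E(2Z_i-\rho_i^2/4)_+\le2\int_{\rho_i^2/16}^\infty e^{-t^2/(2\rho_i^2)}\,dt\le32e^{-4^ik/512}.$$

These terms sum to less than 24. The expectation in (A.3) is then at most $16k+24\le40k$, a contradiction.

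Fix such an $i$, and write $T'=T_i$, $\rho=\rho_i$ and $w=w(T')$. Thus $w\ge\rho\sqrt k\ge k$.

*Step 2: projection of the dictionary.* Let $G$ have $k$ rows and independent standard Gaussian entries. Put

$$a=\sup_{u\in T'}|Gu|,\qquad b=\max_j|Gx_j|.$$

By Lemma B.1(ii) and $k\ge\log M$,

$$\mathbb Ea\le w+\rho\sqrt k\le2w,\qquad\mathbb Eb\le r\sqrt{2\log M}+r\sqrt k\le(1+\sqrt2)\,r\sqrt k.$$

Let $\eta$ be an independent standard Gaussian vector in $\mathbb R^k$. Given $\eta$, the vector $G^\top\eta$ is distributed as $|\eta|\xi$. Hence

$$\mathbb E\,w(GT')=w\,\mathbb E|\eta|\ge w\sqrt{2k/\pi}.$$

Since $\sqrt{2/\pi}>(3+\sqrt2)/10$, some realization of $G$ satisfies

$$\frac{w(GT')}{w\sqrt k}>\frac a{10w}+\frac b{10r\sqrt k}.$$

In dimension $k$ we also have $w(GT')\le a\sqrt k$. It follows that

$$a>0,\qquad w(GT')>\frac{a\sqrt k}{10},\qquad\frac ba<\frac{10r\sqrt k}w.$$

Let $\delta=1/160$ and $F'=(\delta\sqrt k/a)\,GF$. Its columns have norm at most $10\delta rk/w\le r$. After appending $n-k$ zero rows, it is a dictionary satisfying (A2).

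*Step 3: from width to entropy.* The set $S=(\delta\sqrt k/a)\,GT'\subset\mathbb R^k$ is contained in $F'(H-\lambda)$. It lies in the ball of radius $\delta\sqrt k$, and $w(S)>\delta k/10$.

Take a maximal $\delta\sqrt k/20$-separated subset of $S$, and let $N$ be its size. Approximating each point of $S$ by this subset gives

$$\frac{\delta k}{10}<w(S)\le\delta\sqrt k\sqrt{2\log N}+\frac{\delta k}{20}.$$

Therefore $\log N>k/800$. Half the squared distance between any two of these points is at most $2\delta^2k=k/12800\le(\log N)/16$. Apply Lemma B.1(iv) to their translates by $F'\lambda$, which belong to $F'H$. □

### A.6. Proof of Theorem 5.2

Fix $\lambda\in H$, and use the notation of Lemma B.3.

(a) Put $\mu_s=\mathbb E\max(0,\max_{i\in I_s}\xi_i)$, so that $\mu_s\ge c\sqrt{\log(eN_s)}$. Let $a_s=\beta_s\wedge\mu_s$. Apply the lemma with $z_i=a_se_i$ for $i\in I_s$, where the $e_i$ are the coordinate vectors. Then

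$$\Gamma(H)\ge\sum_s\mathbb E\max\Big\{0,\max_{i\in I_s}(2a_s\xi_i-a_s^2)\Big\}\ge\sum_s(2a_s\mu_s-a_s^2)\ge\sum_sa_s\mu_s\ge c\,\Phi(\lambda).$$

(b) For integers $t\ge0$, set $n_t=2^{2^t}$ and $\tau_t^2=(\log n_t)/2$. Assign $s$ to level $t$ if $n_t\le N_s+1<n_{t+1}$. In that case $\log(eN_s)\le7\tau_t^2$. With $a_s=\tau_t\wedge(\beta_s/3)$, inequality (B.1) gives

$$\sum_t\tau_t\sum_{s\text{ in level }t}a_s\ge c\,\Phi(\lambda).\tag{A.4}$$

Split each level into bundles whose totals $\sum a_s$ lie in $[\tau_t,2\tau_t]$, and at most one incomplete bundle with total below $\tau_t$. In each complete bundle, decrease the $a_s$ until the total is $\tau_t$. This loses at most a factor 2 in (A.4). Write $\alpha\le\tau_t$ for the total of a bundle.

Give each bundle its own orthonormal vectors $e_0,\dots,e_{n_t-1}$. At most $\sum_s(N_s+1)\le M\le R$ vectors are needed. Take them from the discrete cosine basis of $\mathbb R^n$, whose entries are bounded by $\sqrt{2/n}$.

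For each $s$ in the bundle, let $n_t-1$ of the vectors $z_i$, $i\in I_s$, be $a_s(e_j-e_0)$, $1\le j<n_t$, and let the others be zero. In the resulting matrix $F$, all entries are bounded by $r/\sqrt n=L/\sigma$. By making the same choice for all $s$ in a bundle, we see that $FH$ contains

$$\theta_0+\sum_{\text{bundles}}\{\alpha e_0,\dots,\alpha e_{n_t-1}\}$$

for some vector $\theta_0$.

Consider the prior $\theta=\theta_0+\sum_{\text{bundles}}\tau_te_J$, with independent uniform indices $J$. The squared distance from $\theta$ to $FH$ is at most $\sum(\tau_t-\alpha)^2$.

In one bundle, let $\pi_j$ be the posterior probabilities, and let $\mathcal L_j=\exp(\tau_t\langle\xi,e_j\rangle-\tau_t^2/2)$. Then

$$\mathbb E\sum_j\pi_j^2\le\mathbb E\max_j\pi_j=\frac1{n_t}\mathbb E\max_j\mathcal L_j\le\frac1{n_t}\Big(\sum_j\mathbb E\mathcal L_j^2\Big)^{1/2}=n_t^{-1/4}.$$

The Bayes risk of the bundle is thus at least $\tau_t^2(1-n_t^{-1/4})$. Its contribution to the Bayes excess risk is at least

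$$\tau_t^2(1-n_t^{-1/4})-(\tau_t-\alpha)^2\ge\tau_t\alpha-\tau_t^2n_t^{-1/4}.$$

For a complete bundle this exceeds $\tau_t\alpha/7$. For the incomplete bundles, the subtracted terms total at most $\sum_t\tau_t^2n_t^{-1/4}<3$. Hence $n\psi(H)/\sigma^2\ge c\,\Phi(\lambda)-3$. Since $\psi(H)\ge0$, we may divide the right-hand side by 3. Finally, take the supremum over $\lambda\in H$. □

## APPENDIX B: TECHNICAL LEMMAS

The first lemma collects known results.

LEMMA B.1.

*(i) (Maurey [13].) For a Borel set $E$, $\mathbb E\exp\{\operatorname{dist}^2(\xi,E)/4\}\le1/\mathbb P(\xi\in E)$.*

*(ii) (Chevet's inequality [9].) If $G$ is a standard Gaussian matrix with $k$ rows and $T$ is bounded, then $\mathbb E\sup_{u\in T}|Gu|\le w(T)+\sqrt k\sup_{u\in T}|u|$.*

*(iii) (Royen [21].) For closed convex sets $E_1,\dots,E_B$ symmetric about the origin, $\mathbb P(\xi\in\bigcap_bE_b)\ge\prod_b\mathbb P(\xi\in E_b)$.*

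*(iv) (Fano's lemma; see [4], Lemma A.1.) If $N\ge2$ and $0<4s^2\le|\theta_i-\theta_j|^2\le(\log N)/8$ for all $i\ne j$ in $\{1,\dots,N\}$, then $\inf_T\max_i\mathbb P_{\theta_i}(|T-\theta_i|\ge s)\ge c$.*

LEMMA B.2. *Let $F$ have columns $x_j$ of norm at most $r$, and let*

$$Z=\sup_\lambda\big\{2\langle\xi,F\lambda\rangle-|F\lambda|^2-20\,(\Phi(\lambda)\wedge\operatorname{rank}F)\big\}.$$

*Then $\mathbb Ee^{Z/4}\le e^{2B}$.*

PROOF. We first decompose $\lambda$. In a block of size $m$, let $v=r(\lambda^{(b)}-a\mathbf 1)$, with $a$ optimal in (4.1). Let $k$ be the largest index with $v_k^*\ge\sqrt{\ell_k}$, or zero if there is none. With the convention $0\cdot\ell_0=0$,

$$\varphi(v)\ge k\ell_k+\sum_{j>k}v_j^*\sqrt{\ell_j}.$$

For $i\le k$ we have $v_{k+i}^*\le\sqrt{\ell_i}$, and $\sum_{i\le k}\ell_i\le2k\ell_k$. For $i>k$ we have $\ell_i\le2\ell_{k+i}$. Therefore

$$\sum_{i=1}^{m-k}v_{k+i}^*\sqrt{\ell_i}\le2\varphi(v).$$

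Let $J$ collect the positions of the $k=k_b$ largest absolute entries of $v$ in each block $b$, of size $m_b$. We have written $\lambda$ as a blockwise constant vector, plus a vector supported on $J$, plus a vector $t$, where

$$h(J):=\sum_bk_b\log\frac{em_b}{k_b}\le\Phi(\lambda),\qquad\|t\|_\sharp:=r\sum_b\sum_i(t^{(b)})_i^*\sqrt{\log\frac{em_b}i}\le2\Phi(\lambda).$$

Let $P_J$ be the orthogonal projection onto the span of the columns in $J$ and the $B$ block sums of columns. Its rank is at most $|J|+B$. Put $x_j'=(I-P_J)x_j$, and let $E_J$ be the set of $z$ such that, in every block,

$$\sum_{j\in\text{block }b}\exp\{\langle z,x_j'\rangle^2/(4r^2)\}\le em_b.$$

For $z=\xi$, each summand has expectation at most $\sqrt2$. Each of these symmetric convex conditions thus has probability at least $1-\sqrt2/e>e^{-1}$. By Lemma B.1(iii), $\mathbb P(\xi\in E_J)\ge e^{-B}$.

For $z\in E_J$, the $i$th largest of the values $|\langle z,x_j'\rangle|$ in block $b$ is at most $2r\sqrt{\log(em_b/i)}$. This way of bounding order statistics is from [2]. With $u=(I-P_J)F\lambda=(I-P_J)Ft$, it follows that $\langle z,u\rangle\le2\|t\|_\sharp$. Hence

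$$2\langle\xi,u\rangle-|u|^2-4\|t\|_\sharp\le2\langle\xi-z,u\rangle-|u|^2\le|\xi-z|^2.$$

Adding the component in the range of $P_J$, we obtain

$$2\langle\xi,F\lambda\rangle-|F\lambda|^2-20\Phi(\lambda)\le|P_J\xi|^2+\operatorname{dist}^2(\xi,E_J)-12h(J)=:Z_J.$$

The distance depends only on $(I-P_J)\xi$, so it is independent of $P_J\xi$. Lemma B.1(i) and $\binom mk\le(em/k)^k$ give

$$\sum_J\mathbb Ee^{Z_J/4}\le\sum_J2^{(|J|+B)/2}e^{B-3h(J)}\le\Big\{\sqrt2\,e\sum_{k\ge0}(\sqrt2/e^2)^k\Big\}^B\le5^B.$$

Finally, let $P$ project onto the range of $F$, and put $Z'=|P\xi|^2-20\operatorname{rank}F$. Then $\mathbb Ee^{Z'/4}\le1$ and $Z\le\max(Z',\max_JZ_J)$. The result follows from $5^B+1\le e^{2B}$. □

LEMMA B.3. *Let $H$ be symmetric and $\lambda\in H$. There are indices $s$, sets $I_s$ of sizes $N_s\ge1$, and numbers $\beta_s>0$, with all the $\{s\}$ and $I_s$ disjoint subsets of $\{1,\dots,M\}$, such that*

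$$\sum_s\min\big\{\log(eN_s),\ \beta_s\sqrt{\log(eN_s)}\big\}\ge c\,\Phi(\lambda).\tag{B.1}$$

*Moreover, given any vectors $z_i$ with $|z_i|\le\beta_s$ for $i\in I_s$, there is a matrix $F$ for which*

$$F(H-\lambda)\supset\sum_s\big(\{0\}\cup\{z_i:i\in I_s\}\big).$$

*For $i\in I_s$, its $i$th column is $z_i$ times a scalar of modulus at most $r/\beta_s$. Its other columns vanish.*

PROOF. Work in one block, of size $m$. Let $a$ be a median and $v=r(\lambda^{(b)}-a\mathbf 1)$. By (A.2), the positive or the negative part of $v$ has $\varphi$-value at least $\varphi(v)/4$. Suppose it is the positive part $v_+$; the other case is symmetric.

Put $q=1\vee\lfloor m/16\rfloor$. The terms defining $\varphi(v_+)$ are nonincreasing, so the first $q$ of them sum to at least $\varphi(v_+)/32$. For each $j\le q$ with $(v_+)_j^*>0$, let $s$ be the position of this entry, and set

$$\beta_s=r|\lambda_s-a|,\qquad N_s=\lfloor\sqrt{m/j}\rfloor.$$

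Then $\log(eN_s)\ge\ell_j/4$. Summing over the blocks proves (B.1).

Within the block, $\sum_sN_s\le\lceil m/2\rceil$. Indeed, the sum is at most $2\sqrt{mq}\le m/2$ if $m\ge16$, and at most $\lfloor\sqrt m\rfloor$ otherwise. We can therefore choose disjoint sets $I_s$ among the positions $i$ with $\lambda_i\le a$.

For $i\in I_s$, let the $i$th column of $F$ be $z_i/(\lambda_s-\lambda_i)$, and note that $|\lambda_s-\lambda_i|\ge\beta_s/r$. Column $s$ is zero, so exchanging $\lambda_s$ and $\lambda_i$ changes $F\lambda$ by exactly $z_i$. Exchanges for different $s$ involve disjoint positions, and any combination of them keeps the vector in $H$. □
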